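# Sharp Communication Thresholds for Distributed Gradient Descent with Poisson-Driven Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber, Strachan and Ebenbauer proved that a distributed gradient flow with independent Poisson channels is mean-square stable once the communication rates are large enough. We determine how large they must be. For every positive definite quadratic cost and drift-free channels of equal rate, the critical rate is $\kappa_2/\sqrt2$, where $\kappa_2$ is a root-mean-square measure of the coupling. The error is at most four times the largest norm of a diagonal block. For arbitrary rates and scalar agents, the critical rate is $\kappa_1/2$ to leading order, where $\kappa_1$ measures the coupling in absolute value. Neither threshold depends on the condition number. We also find the leading term of the equal rate needed to approach the centralised convergence speed, and give explicit rates of optimal order for drifting channels.

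## I. Introduction

In many distributed computing systems, messages are expensive and arrive at irregular times. Each agent then works with outdated copies of its neighbours' variables. A basic design question is how seldom these copies may be refreshed.

Weber, Strachan and Ebenbauer [1] model this situation by a gradient flow whose channels are refreshed by independent Poisson processes. Let $\mu$ be the smallest eigenvalue of the Hessian. Their Theorem 1 states that sufficiently high rates give any mean-square exponent $\beta<2\mu$ and any ultimate bound $\gamma>0$. The closed-form rates in [1, Eq. (23)] require global information and grow like $1/\mu$ and, under channel drift, like $1/\gamma$. No necessary condition is given, and the simulations in [1] converge well below the certified rate.

Exact mean-square tests in terms of an operator's spectral radius are known for impulsive systems [2] and for multiplicative noise [3]. They decide a given instance, but provide no formula for the critical rate. For asynchronous iterations, the classical criterion of Chazan and Miranker [4] concerns arbitrary delays. Avron, Druinsky and Gupta [5] and, recently, Carson and Ma [6] give sufficient conditions under bounded delays in terms of absolute row sums. Even, Hendrikx and Massoulié [7] obtain local sufficient conditions for delayed gossip. To our knowledge, no earlier result locates the threshold of the flow in [1] from both sides.

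Our analysis starts from the loop gain operator of [3]. It uses the fact that memoryless staleness acts as momentum in the mean, which Mitliagkas et al. [8] observed for stochastic gradient descent. The main new step is an explicit two-sided estimate of the loop gain, which exploits the passivity of these mean dynamics. There are four contributions.

*Threshold for Equal Rates:* We prove stability above, and instability below, a window around $\kappa_2/\sqrt2$. This holds for every cost and all block sizes.

*Price of a Desired Exponent:* At equal rate $\lambda$, we determine the mean-square exponent up to an explicit error of order $\lambda^{-3}$.

*Threshold for Arbitrary Rates:* When all rates above a bound are admitted, as in [1], the threshold is governed by $\kappa_1$ and can be far larger. In particular, accelerating some channels can destroy stability.

*Local Rules and Drift:* We give a stabilising rule that neighbours can evaluate locally. Under drift, we reduce the dependence on $\gamma$ to the optimal order $\gamma^{-1/2}$.

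## II. Preliminaries

### A. Notation

The cost is $\frac12y^\top Qy+q^\top y$ with $Q=Q^\top\succ0$ and minimiser $y^*$. Agent $i\in\{1,\dots,n\}$ owns a block of $d_i$ coordinates. The agents are *scalar* if all $d_i=1$. Put

$$D=\operatorname{diag}(Q_{11},\dots,Q_{nn}),\qquad B=Q-D,\qquad \mu=\lambda_{\min}(Q),\qquad \delta=\|D\|,$$

so that $\mu I\preceq D\preceq\delta I$. The channel set is $\mathcal E=\{(j,i):B_{ij}\ne0\}$, since other channels are never read. We assume $\mathcal E\neq\emptyset$. We write $\rho$ for the spectral radius and $\operatorname{Re}X=(X+X^*)/2$.

Let $\mathbb S$ be the space of real symmetric block-diagonal matrices $X=\operatorname{diag}(X_i)$ with the Frobenius inner product. Let $\mathcal P$ erase off-diagonal blocks. For symmetric $F$, the map

$$\Phi_F(X)=\mathcal P(FXF),\qquad \Phi_F(X)_i=\sum_jF_{ij}X_jF_{ji},$$

is self-adjoint on $\mathbb S$.

**Definition 1 (Coupling Measures).** With the maximum taken over real vectors,

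$$\kappa_1=\max_{\|u\|=1}\sum_{i\ne j}|u_i^\top Q_{ij}u_j|,\qquad \kappa_2=\|\Phi_B\|^{1/2}.$$

For scalar agents, $\kappa_1=\rho([\,|B_{ij}|\,])$ and $\kappa_2^2=\rho([B_{ij}^2])$. In general (see Appendix B),

$$\kappa_2^2\le\max_i\|(B^2)_{ii}\|\le\delta\kappa_1.\tag{1}$$

### B. Poisson Jump-driven Gradient Flow

Let $x_i$ be the state of agent $i$, and let $z_{ji}$ be its copy of the state of agent $j$. Both are measured relative to $y^*$. With $e_{ji}=x_j-z_{ji}$, the flow of [1] is

$$\begin{aligned}dx_i&=-\Big(Q_{ii}x_i+\sum_jB_{ij}z_{ji}\Big)dt,\\ dz_{ji}&=a_{ji}(t)(z_{ji}+y_j^*)\,dt+e_{ji}(t^-)\,dN_{ji}.\end{aligned}\tag{2}$$

The $N_{ji}$, $(j,i)\in\mathcal E$, are independent Poisson processes with rates $\lambda_{ji}>0$. The drifts satisfy $|a_{ji}(t)|\le\bar a$. We write $w=(x,z)$.

### C. Stability Concepts

**Definition 2.** System (2) is *$(\beta,\gamma)$-stable* if there is a constant $c$ such that

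$$\mathbb E\|w(t)\|^2\le c\,\|w(t_0)\|^2e^{-\beta(t-t_0)}+\gamma$$

for all deterministic initial states and all $t\ge t_0$. It is *stable* if it is $(\beta,0)$-stable for some $\beta>0$, and *unstable* otherwise.

For $\bar a=0$, we use three further quantities:

- $\beta^*$ is the supremum of all real $\beta$ for which (2) is $(\beta,0)$-stable.
- $\lambda_{\rm s}$ is the least $\lambda_0\ge0$ such that (2) is stable whenever all $\lambda_{ji}>\lambda_0$. This is the best constant in [1, Theorem 1(a)].
- $\lambda_{\rm d}^{=}(\beta)$ is the least $\lambda_0\ge0$ such that (2) is $(\beta,0)$-stable for every equal rate $\lambda_{ji}\equiv\lambda>\lambda_0$.

## III. Main Results

All proofs are given in Appendix B.

### A. Equal Communication Rates

For $\lambda>0$, define

$$P(s)=s^2I+s(\lambda I+D)+\lambda Q,\qquad \alpha_\lambda=\min\{\alpha\ge0:\det P(-\alpha)=0\}.$$

**Theorem 1.** Let $\bar a=0$ and $\lambda_{ji}\equiv\lambda>0$.

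(a) System (2) is

$$\text{stable if }\ \lambda\ge\frac{\kappa_2}{\sqrt2}+\delta,\qquad\text{unstable if }\ \lambda\le\frac{\kappa_2}{\sqrt2}-4\delta.$$

Its mean converges to zero for every $\lambda>0$.

(b) Let $F=(\lambda I+D)^{-1/2}B(\lambda I+D)^{-1/2}$, $\sigma=\|\Phi_F\|^{1/2}$ and $\eta=\delta/(\lambda+\delta)$. Then (2) is stable if $\sigma^2+\eta\sigma+\eta<2$, in particular if $\sigma\le3/5$. It is unstable if $\sigma\ge5$.

(c) One has $\mu\lambda/(\lambda+\delta)\le\alpha_\lambda\le\mu$ and $\beta^*\le2\alpha_\lambda$. If $\lambda\ge5(\kappa_2+\delta)$, then

$$2\alpha_\lambda-\frac{14\kappa_2^2\mu^2}{\lambda^3}<\beta^*\le2\alpha_\lambda.$$

**Remark 1.** The window in (a) has width $5\delta$, regardless of the number of agents and of $\mu$. Below the window, stability is lost through the variance alone. Statement (b) remains informative when $\kappa_2$ is comparable to $\delta$.

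**Corollary 1.** Let $d_*=\max\{v^\top Dv:\|v\|=1,\ Qv=\mu v\}$. Suppose $d_*>\mu$, which holds for instance if $D\succ\mu I$. Then no finite equal rate attains the exponent $2\mu$. For fixed $Q$,

$$\lambda_{\rm d}^{=}(\beta)=\frac{2\mu(d_*-\mu)}{2\mu-\beta}+O(1)\qquad\text{as }\beta\uparrow2\mu.$$

### B. Arbitrary Communication Rates

**Theorem 2.** Let $\bar a=0$. Put $c_0=1$ for scalar agents and $c_0=\pi/2$ otherwise. Then

$$\Big(\sqrt{\kappa_1/2}-\sqrt\delta\Big)_+^2\le\lambda_{\rm s}\le\frac{c_0\kappa_1}2+5\kappa_2.$$

In particular, $|\lambda_{\rm s}-\kappa_1/2|\le5\sqrt{\delta\kappa_1}$ for scalar agents.

**Remark 2.** Suppose $\kappa_2/\sqrt2+\delta\le\lambda<(\sqrt{\kappa_1/2}-\sqrt\delta)_+^2$. The equal rate $\lambda$ is then stabilising. The proof of Theorem 2 shows that raising the rates of suitable channels makes even the mean diverge.

### C. Local Rules and Drifting Channels

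Let $b_{ij}=\|B_{ij}\|$ and $b_i=\sum_jb_{ij}$. Agent $i$ can compute $b_i$ from its own rows of $Q$.

**Theorem 3.**

(a) If $\bar a=0$ and $\lambda_{ji}>b_i+b_j$ on every channel, then (2) is stable.

(b) Let $\beta\in[\mu,2\mu)$, $\varepsilon=1-\beta/(2\mu)$ and $K\ge1+\bar a/\mu$. Suppose

$$\lambda_{ji}\ge K\Big(8\mu+\frac{4(b_i+b_j)}\varepsilon\Big)\qquad\text{for all }(j,i)\in\mathcal E.\tag{3}$$

Then (2) is $(\beta,\gamma)$-stable with $\gamma=2|\mathcal E|\big(\bar a\|y^*\|/(K\mu)\big)^2$.

(c) If $a_{ji}\equiv\bar a$ on some channel and (2) is $(\beta,\gamma)$-stable with $\beta,\gamma>0$, then $\lambda_{ji}\ge\frac{\bar a}2\big(\|y_j^*\|/\sqrt\gamma-1\big)$.

(d) Take two scalar agents with $Q_{11}=Q_{22}=\mu+b$, $Q_{12}=-b<0$ and $a_{ji}\equiv\bar a$. Let $\beta$ be as in (b). Any equal rate giving $(\beta,\gamma)$-stability for some $\gamma$ is at least $1/16$ of the bound (3) with $K=1+\bar a/\mu$.

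**Remark 3.** Statement (b) recovers both parts of [1, Theorem 1], with rates of order $\gamma^{-1/2}$ in place of $\gamma^{-1}$. By (c), this order is optimal. By (d), the joint dependence on drift, coupling and exponent is optimal in the worst case, up to an absolute constant.

## IV. Examples

**Example 1 (All-to-All Coupling).** Let $Q=\mu I+\mathbf 1\mathbf 1^\top$ with $n$ scalar agents and $\bar a=0$. Then $\kappa_1=n-1$ and $\kappa_2=\sqrt{n-1}$. Appendix B shows that an equal rate $\lambda>0$ is stabilising if and only if

$$\lambda>\frac{\sqrt{8n-15}-3}4-\mu.\tag{4}$$

The closed-form rate of [1] is at least $(n-1)^3/(2\mu)$, as one sees by applying its matrix $M_{21}$ to $\mathbf 1$. For $n=10^4$ and $\mu=1$, the values are as follows.

| Quantity | Rate |
|---|---|
| Sufficient rate in [1] | more than $4.9\cdot10^{11}$ |
| Critical rate, arbitrary rates | between $4801$ and $5500$ |
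| Critical rate, equal rates | approximately $68.95$ |

**Example 2 (The Instance of [1]).** For the three-agent problem of [1, Section IV] without drift, the rate certified there is $26.56$. Direct calculation gives $2I\preceq D\preceq9I$ and $\max_i\|(B^2)_{ii}\|\le16$. For $\lambda\ge3$ we therefore have $\sigma\le4/5$ and $\eta\le3/4$, so that $\sigma^2+\eta\sigma+\eta\le1.99$.

Every equal rate $\lambda\ge3$ is thus stabilising, which explains the convergence observed in [1] at $\lambda=10$. Theorem 3(a) certifies arbitrary rates above $11.3$.

## V. Discussion, Conclusion & Outlook

Without drift, the communication needed for stability is set by the coupling between agents. At equal rates, the obstruction is the variance created by independent sampling. At unequal rates, the slow channels can pick out the couplings of one sign and destabilise the mean. Conditioning enters when the channels drift.

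Three gaps remain. For vector-valued agents with unequal rates, the leading constant is determined only within a factor $\pi/2$. Under drift, the dependence on $\mu$ and the coupling is shown to be optimal only in the worst case. Finally, Theorems 1 and 2 rely on linearity, and we do not know whether they extend to general strongly convex costs.

## Appendix A: Lemmata

A linear map on tuples of symmetric matrices is *positive* if it preserves positive semidefiniteness. We use two standard facts about a positive map $\mathcal T$ [9, Chapter 1].

- **(P1)** $\rho(\mathcal T)$ is an eigenvalue with a nonzero eigenvector $X\succeq0$.
- **(P2)** If $\mathcal TX\preceq cX$ for some $X\succ0$, then $\rho(\mathcal T)\le c$. If $\mathcal TX\succeq cX$ for some nonzero $X\succeq0$, then $\rho(\mathcal T)\ge c$.

Hence $\rho(\mathcal T)\ge1$ if and only if $X\preceq\mathcal TX$ for some nonzero $X\succeq0$. Also, $\rho(\mathcal T)\ge\rho(\mathcal T')$ if $\mathcal T'$ and $\mathcal T-\mathcal T'$ are positive.

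In this appendix $\bar a=0$. Compensating the Poisson processes turns (2) into

$$dw=Aw\,dt+\sum_{\ell\in\mathcal E}G_\ell e_\ell(t^-)(dN_\ell-\lambda_\ell dt),\qquad e_\ell=L_\ell w,$$

where $G_\ell$ injects into the component $z_\ell$. The transfer matrix $T_{\ell\ell'}(s)=L_\ell(sI-A)^{-1}G_{\ell'}$ maps $\xi_{\ell'}$ to $e_\ell$ in

$$(s+\lambda_{ji})e_{ji}=sx_j-\xi_{ji},\qquad \big((sI+Q)x\big)_i=\sum_jB_{ij}e_{ji}.\tag{5}$$

For $\xi=0$, these are the eigenvalue equations of $A$. The first lemma is a Poisson version of the criterion in [3].

**Lemma 1 (Loop Gain).** One has $\beta^*>2\alpha$ if and only if $A+\alpha I$ is Hurwitz and $\rho(\mathcal G_\alpha)<1$, where

$$\mathcal G_\alpha(U)_\ell=\sum_{\ell'}\frac{\lambda_{\ell'}}{2\pi}\int_{\mathbb R}\big(T_{\ell\ell'}U_{\ell'}T_{\ell\ell'}^*\big)(-\alpha+\mathrm i\omega)\,d\omega.$$

**Lemma 2 (Cross Terms).** Let $F,R$ be symmetric, $\sigma=\|\Phi_F\|^{1/2}$ and $r=\max_{i\ne j}\|R_{ij}\|$. Let $0\preceq X\in\mathbb S$. Let $Z_{ij}\succeq0$, $j\ne i$, be $d_i\times d_i$ matrices, and put $Y_i=\sum_{j\neq i}Z_{ij}$. Then

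$$\Big|\sum_{i\ne j}\operatorname{tr}(X_iF_{ij}R_{ji}Z_{ij})\Big|\le r\sigma\|X\|_{\rm F}\|Y\|_{\rm F}.$$

For the last lemma, let $\lambda_{ji}\equiv\lambda$. Fix $\alpha\in[0,\lambda/2)$ with $P_0:=P(-\alpha)\succ0$, and define

$$\nu=\lambda-\alpha,\qquad C=(\lambda-2\alpha)I+D,\qquad F=C^{-1/2}BC^{-1/2},$$

$$H(s)=sC^{1/2}P(s)^{-1}C^{1/2},\qquad R=H(\lambda-2\alpha).$$

Let $\sigma,r$ be as in Lemma 2. Since $\Phi_{SBS}(X)=S\Phi_B(SXS)S$ for $S\in\mathbb S$,

$$\kappa_2/\lambda_{\max}(C)\le\sigma\le\kappa_2/\lambda_{\min}(C).\tag{6}$$

Finally, put

$$\mathsf M[f]=\frac1\pi\int_{\mathbb R}\frac{\nu f(-\alpha+\mathrm i\omega)}{\nu^2+\omega^2}\,d\omega,\qquad \mathcal K(Y)=\mathcal P\,\mathsf M[HYH^*].$$

By Poisson's integral formula, $\mathsf M[f]=f(\lambda-2\alpha)$ for rational $f$ bounded on $\operatorname{Re}s\ge-\alpha$.

**Lemma 3 (Equal Rates).**

1. $A+\alpha I$ is Hurwitz and $0\prec R\preceq I$. The map $\mathcal K$ is positive and self-adjoint on $\mathbb S$, and
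$$\|\mathcal K\|\le\|\mathsf M[HH^*]\|\le1+\frac{\alpha^2\|C\|}{\nu\lambda_{\min}(P_0)}.$$
For $\alpha=0$, one has $\mathsf M[HH^*]=R=(2I+F)^{-1}$.

2. If $\sigma^2\|\mathcal K\|+2r\sigma<1-2\alpha/\lambda$, then $\beta^*>2\alpha$.

3. Let $\alpha=0$ and $\eta=\delta/(\lambda+\delta)$. Then
$$R\preceq\frac I{2-\eta},\qquad \mathcal PR\succeq\frac I2,\qquad 2r\le\frac\eta{2-\eta}.\tag{7}$$
The equation $U-R_{ji}F_{ij}U-UF_{ji}R_{ij}=X_j$ has a unique solution $\mathcal U_{ji}(X_j)$. The map $\mathcal W(X)_i=\sum_jF_{ij}\mathcal U_{ji}(X_j)F_{ji}$ is positive and self-adjoint, with $\|\mathcal W\|\ge\sigma^2/(1+2r\sigma)$. System (2) is stable if and only if $\rho(\mathcal K\mathcal W)<1$.

## Appendix B: Proofs

### Proof of (1)

The first inequality is (P2) applied to $\Phi_B$ and $X=I$. Since $-\delta I\preceq B\preceq\kappa_1I$, we have $B^2\preceq(\kappa_1-\delta)B+\delta\kappa_1I$. Applying $\mathcal P$ gives the second. ∎

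### Proof of Lemma 1

By Itô's rule, $S=\mathbb E[ww^\top]$ solves a linear differential equation with integral form

$$S(t)=e^{At}S_0e^{A^\top t}+\sum_\ell\lambda_\ell\int_0^te^{A(t-\tau)}G_\ell L_\ell S(\tau)L_\ell^\top G_\ell^\top e^{A^\top(t-\tau)}d\tau.\tag{8}$$

The equation is autonomous and finite-dimensional. Hence $\beta^*>2\alpha$ if and only if $e^{2\alpha t}S(t)$ is integrable for every $S_0\succeq0$.

Put $U_\ell(t)=\int_0^te^{2\alpha\tau}L_\ell S(\tau)L_\ell^\top d\tau$. If $A+\alpha I$ is Hurwitz, then (8) and Parseval's identity give

$$U(t)\preceq U^0+\mathcal G_\alpha U(t),\qquad U_\ell^0=\int_0^\infty e^{2\alpha\tau}L_\ell e^{A\tau}S_0e^{A^\top\tau}L_\ell^\top d\tau.$$

Equality holds at $t=\infty$ if $U(\infty)$ is finite. If also $\rho(\mathcal G_\alpha)<1$, iteration yields $U(t)\preceq(\mathrm{id}-\mathcal G_\alpha)^{-1}U^0$. Integrability then follows from (8).

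Conversely, assume integrability and take $S_0=I$. Since $S(t)\succeq e^{At}e^{A^\top t}$, the matrix $A+\alpha I$ is Hurwitz. Each $L_\ell$ has full row rank, so $U^0\succ0$. Thus $U(\infty)\succ0$ and $\mathcal G_\alpha U(\infty)\prec U(\infty)$. By (P2), $\rho(\mathcal G_\alpha)<1$. ∎

### Proof of Lemma 2

Each summand is the Frobenius product of $X_i^{1/2}Z_{ij}^{1/2}$ and $X_i^{1/2}F_{ij}R_{ji}Z_{ij}^{1/2}$. The squared norms of the first factors sum to $\langle X,Y\rangle\le\|X\|_{\rm F}\|Y\|_{\rm F}$. Those of the second factors sum to

$$\begin{aligned}\sum_{i\ne j}\operatorname{tr}(F_{ji}X_iF_{ij}\,R_{ji}Z_{ij}R_{ij})&\le r^2\Big(\sum_{i\ne j}\|F_{ji}X_iF_{ij}\|_{\rm F}^2\Big)^{1/2}\Big(\sum_{i\ne j}\|Z_{ij}\|_{\rm F}^2\Big)^{1/2}\\&\le r^2\|\Phi_FX\|_{\rm F}\|Y\|_{\rm F}\le r^2\sigma^2\|X\|_{\rm F}\|Y\|_{\rm F}.\end{aligned}$$

Here we used $\sum_k\|Z_k\|_{\rm F}^2\le\|\sum_kZ_k\|_{\rm F}^2$ for positive semidefinite $Z_k$. The Cauchy–Schwarz inequality finishes the proof. ∎

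### Proof of Lemma 3

**Part 1.** With $p=s+\alpha$, we have $P(s)=p^2I+pC+P_0$. If $P(s)x=0$ with $x\ne0$, then $x^*P(s)x=0$ is a quadratic equation in $p$ with positive coefficients. Hence $\operatorname{Re}p<0$. Eliminating $e$ from (5) gives

$$(P(s)x)_i=-\sum_jB_{ij}\xi_{ji}.\tag{9}$$

So every eigenvalue of $A$ is $-\lambda$ or a zero of $\det P$, and $A+\alpha I$ is Hurwitz. For real $s>0$ we have $P(s)/s\succeq C$, which gives $0\prec R\preceq I$.

The map $\mathcal K$ is positive by construction. It is real because $H(\bar s)=\overline{H(s)}$, and self-adjoint because $H^\top=H$. Applying (P2) with $X=I$ gives $\|\mathcal K\|\le\|\mathsf M[HH^*]\|$.

For $p=\mathrm i\omega\neq0$ we have $\operatorname{Re}(P/p)=C$, and $P_0^{-1}/p$ is skew-Hermitian. Therefore

$$\omega^2P^{-1}CP^{-*}=\operatorname{Re}(pP^{-1}),\qquad P^{-1}CP^{-*}=\operatorname{Re}\frac{P_0^{-1}-P^{-1}}p.$$

Both functions under $\operatorname{Re}$ are bounded on $\operatorname{Re}p\ge0$. As $|s|^2=\omega^2+\alpha^2$, Poisson's formula gives

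$$C^{-1/2}\mathsf M[HH^*]C^{-1/2}=\Big(\nu I+C+\frac{P_0}\nu\Big)^{-1}+\frac{\alpha^2}\nu\Big(P_0^{-1}-P(\lambda-2\alpha)^{-1}\Big).$$

The right side is at most $C^{-1}+\alpha^2P_0^{-1}/\nu$. For $\alpha=0$ it equals $(2C+B)^{-1}=\lambda P(\lambda)^{-1}$. This proves the remaining claims.

**Part 2.** Rescale $e_{ji}$ and $\xi_{ji}$ by $C_j^{1/2}$, which preserves $\rho(\mathcal G_\alpha)$. By (5) and (9),

$$T_{(j,i),(k,l)}(s)=-\frac{\mathbb 1_{(j,i)=(k,l)}I+H_{jl}(s)F_{lk}}{s+\lambda}.$$

Put $Z_{ij}=F_{ij}U_{ji}F_{ji}$ and $Y_i=\sum_jZ_{ij}$. Since $\mathsf M[H]=R$,

$$\mathcal G_\alpha(U)_{ji}=\frac\lambda{2\nu}\Big(U_{ji}+R_{ji}F_{ij}U_{ji}+U_{ji}F_{ji}R_{ij}+\mathcal K(Y)_j\Big).$$

Hence $\rho(\mathcal G_\alpha)\ge1$ if and only if some nonzero $U\succeq0$ satisfies, on every channel,

$$(1-2\alpha/\lambda)U_{ji}\preceq R_{ji}F_{ij}U_{ji}+U_{ji}F_{ji}R_{ij}+\mathcal K(Y)_j.\tag{10}$$

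For such a $U$ we have $Y\ne0$. Otherwise all $F_{ij}U_{ji}$ vanish, and (10) forces $U=0$.

Multiply (10) by $F_{ij}$ on the left and $F_{ji}$ on the right, pair with $Y_i$, and sum over the channels. Lemma 2 gives

$$(1-2\alpha/\lambda)\|Y\|_{\rm F}^2\le2r\sigma\|Y\|_{\rm F}^2+\langle Y,\Phi_F\mathcal KY\rangle\le(2r\sigma+\sigma^2\|\mathcal K\|)\|Y\|_{\rm F}^2.$$

This contradicts the hypothesis. So $\rho(\mathcal G_\alpha)<1$, and Lemma 1 applies.

**Part 3.** Let $\tilde D=C^{-1/2}DC^{-1/2}\preceq\eta I$. Since $F+\tilde D\succ0$, we have $F\succeq-\eta I$ and $\|F_{ij}\|\le\eta$. This gives the first bound in (7). The second follows from $(2I+F)^{-1}\succeq I/2-F/4$.

The matrix $I/(2-\eta)-R$ is therefore positive semidefinite, with diagonal blocks of norm at most $\eta/(2(2-\eta))$. Its off-diagonal blocks obey the same bound, which is the third inequality in (7).

Consequently $\|R_{ji}F_{ij}\|<1/2$, and the Lyapunov equation has the unique solution

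$$\mathcal U_{ji}(X_j)=\int_0^\infty e^{-t}e^{tR_{ji}F_{ij}}X_je^{tF_{ji}R_{ij}}dt.$$

Thus $\mathcal W=\int_0^\infty e^{-t}\Phi_{F(t)}dt$ with $F(t)_{ij}=F_{ij}e^{tR_{ji}F_{ij}}$. The power series shows that $F(t)$ is symmetric. So $\mathcal W$ is positive and self-adjoint.

By (P1), choose $X\succeq0$ with $\|X\|_{\rm F}=1$ and $\Phi_FX=\sigma^2X$. The matrices $Z_{ij}=F_{ij}\mathcal U_{ji}(X_j)F_{ji}$ satisfy

$$F_{ij}X_jF_{ji}=Z_{ij}-F_{ij}R_{ji}Z_{ij}-Z_{ij}R_{ij}F_{ji}.$$

Pairing with $X_i$, summing and applying Lemma 2 gives $\sigma^2\le(1+2r\sigma)\|\mathcal WX\|_{\rm F}$. This is the bound on $\|\mathcal W\|$.

Finally, suppose a nonzero $U\succeq0$ satisfies (10), and put $X=\mathcal KY$. Positivity of $\mathcal U_{ji}$ gives $U_{ji}\preceq\mathcal U_{ji}(X_j)$. Hence $X\ne0$ and $X\preceq\mathcal K\mathcal WX$. Conversely, if a nonzero $X\succeq0$ satisfies $X\preceq\mathcal K\mathcal WX$, then $U_{ji}=\mathcal U_{ji}(X_j)$ defines a nonzero solution of (10). So $\rho(\mathcal G_0)\ge1$ if and only if $\rho(\mathcal K\mathcal W)\ge1$. ∎

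### Proof of Theorem 1

Steps 1–3 use Lemma 3 with $\alpha=0$. The mean converges because $A$ is Hurwitz.

**(Step 1) Stability.** By (7) and Lemma 3, Parts 1 and 2, the system is stable if $\sigma^2+\eta\sigma<2-\eta$. Since $\eta<1$, this holds for $\sigma\le3/5$.

If $\lambda\ge\kappa_2/\sqrt2+\delta$, then (6) gives $\sigma\le\sqrt2(1-\delta/\lambda)\le\sqrt2(1-\eta)$. Hence

$$\sigma^2+\eta\sigma+\eta\le2-\eta\big(3-\sqrt2-(2-\sqrt2)\eta\big)<2.$$

**(Step 2) A lower bound for $\mathcal K$.** Let $\varphi(s)=(\lambda-s)/(\lambda+s)$. On the imaginary axis $|\varphi|=1$, and $\mathsf M[\varphi]=0$. So $1$ and $\varphi$ are orthonormal for $\mathsf M$. The corresponding coefficients of $H$ are $R$ and

$$R_1=\mathsf M\Big[\frac{H-R}\varphi\Big]=-2\lambda H'(\lambda)=2RC^{-1/2}(\lambda I-Q)C^{-1/2}R=2R(3I-2\tilde D)R-2R.$$

Using $\tilde D\preceq\eta I$ and $R^2\succeq R-I/4$, we get $R_1\succeq(4-4\eta)R-(\tfrac32-\eta)I$. By (7), $\mathcal PR_1\succeq(\tfrac12-\eta)I$.

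For $Y\succeq0$, Bessel's inequality gives $\mathsf M[HYH^*]\succeq RYR+R_1YR_1$. Apply $\mathcal P$ and discard the positive semidefinite contributions of the off-diagonal blocks. This yields

$$\mathcal K(Y)\succeq\mathcal K_0(Y):=(\mathcal PR)Y(\mathcal PR)+(\mathcal PR_1)Y(\mathcal PR_1),$$

where we omit the second term if $\eta\ge1/2$. The map $\mathcal K_0$ is positive and self-adjoint. All its eigenvalues are at least $k_0=\frac14+(\frac12-\eta)_+^2$.

**(Step 3) Instability.** By Step 2 and Lemma 3, Part 3,

$$\rho(\mathcal K\mathcal W)\ge\rho(\mathcal K_0\mathcal W)=\|\mathcal K_0^{1/2}\mathcal W\mathcal K_0^{1/2}\|\ge k_0\|\mathcal W\|\ge\frac{k_0\sigma^2}{1+\sigma\eta/(2-\eta)}.\tag{11}$$

The last fraction increases with $\sigma$, and it is at least $25/24$ for $\sigma\ge5$. This completes (b).

If $\lambda\le\kappa_2/\sqrt2-4\delta$, then (6) gives $\sigma\ge\sqrt2(1+3\eta)$. We evaluate the fraction at this value.

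- For $\eta\ge1/2$, the numerator is $\frac12+3\eta+\frac92\eta^2$. The denominator is at most $1+\frac32\eta+\frac92\eta^2$, which is smaller.
- For $\eta<1/2$, the numerator is $(1+3\eta)^2(1-2\eta+2\eta^2)$, and the denominator is at most $1+\eta+3\eta^2$. The difference is $\eta\,[\,3-4\eta-6\eta^2(1-3\eta)\,]$. It is positive because $3-4\eta>1$ and $6\eta^2(1-3\eta)\le2/3$.

Thus $\rho(\mathcal K\mathcal W)>1$, which completes (a).

**(Step 4) Upper bound on the exponent.** For $\alpha\ge0$ we have $P(-\alpha)\succeq(\lambda\mu-\alpha(\lambda+\delta))I$. For a unit vector $v$ with $Qv=\mu v$,

$$v^\top P(-\mu)v=-\mu(v^\top Dv-\mu)\le0.\tag{12}$$

Hence $\alpha_\lambda$ exists and lies in the stated interval. Moreover, $P(-\alpha)\succ0$ on $[0,\alpha_\lambda)$.

The matrix $P(-\lambda)=\lambda B$ is indefinite, so $\alpha_\lambda<\lambda$. By (5), $-\alpha_\lambda$ is then an eigenvalue of $A$. Lemma 1 gives $\beta^*\le2\alpha_\lambda$.

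**(Step 5) Lower bound on the exponent.** Let $\lambda\ge5(\kappa_2+\delta)$ and $\alpha=\alpha_\lambda-7\kappa_2^2\mu^2/\lambda^3$. Since $\alpha_\lambda\ge5\mu/6$ and the subtracted term is at most $7\mu/125$, we have $0<\alpha<\mu\le\lambda/5$. Furthermore,

$$P_0=P(-\alpha_\lambda)+(\alpha_\lambda-\alpha)\big((\lambda-\alpha-\alpha_\lambda)I+D\big)\succeq\frac{28\kappa_2^2\mu^2}{5\lambda^2}I.$$

Also $\frac45\lambda I\preceq\nu I\preceq C\preceq\frac65\lambda I$, so $\sigma\le5\kappa_2/(4\lambda)\le1/4$. Lemma 3, Part 1, gives $r\le1$ and $\|\mathcal K\|\le1+15\lambda^2/(56\kappa_2^2)$. Therefore

$$\sigma^2\|\mathcal K\|\le\frac1{16}+\frac{25}{16}\cdot\frac{15}{56}<\frac12,\qquad 2r\sigma+\frac{2\alpha}\lambda\le\frac{5(\kappa_2+\delta)}{2\lambda}\le\frac12.$$

Lemma 3, Part 2, yields $\beta^*>2\alpha$. ∎

### Proof of Corollary 1

By (12), $d_*>\mu$ implies $\alpha_\lambda<\mu$, so $\beta^*<2\mu$. The matrix $P(-\alpha_\lambda)$ is singular and positive semidefinite, which means

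$$\alpha_\lambda=\lambda_{\min}\big(Q-\alpha_\lambda(D-\alpha_\lambda I)/\lambda\big).$$

Insert $\alpha_\lambda=\mu+O(\lambda^{-1})$ on the right and apply first-order eigenvalue perturbation. With Theorem 1(c), this gives

$$\beta^*=2\mu-\frac{2\mu(d_*-\mu)}\lambda+O(\lambda^{-2}).$$

Hence $2\mu(d_*-\mu)/(2\mu-\beta^*)=\lambda+O(1)$ as $\lambda\to\infty$, and the claim follows. ∎

### Proof of Theorem 2

For $\operatorname{Re}s\ge0$ and $s\ne0$, eliminating $e$ from (5) gives

$$\big(\Gamma(s)\,sx\big)_i=-\sum_j\frac{B_{ij}\xi_{ji}}{s+\lambda_{ji}},\qquad \Gamma(s)=I+\frac Qs-\Big[\frac{B_{ij}}{s+\lambda_{ji}}\Big]_{i,j}.\tag{13}$$

Such an $s$ is an eigenvalue of $A$ exactly when $\Gamma(s)$ is singular. Zero is never an eigenvalue, since (5) with $\xi=0$ then forces $e=0$ and $Qx=0$.

**(Step 1) Complex vectors.** Put $\kappa=c_0\kappa_1$. We claim that $\sum_{i\ne j}|u_i^*B_{ij}u_j|\le\kappa\|u\|^2$ for complex $u$. For scalar agents, replace $u_i$ by $|u_i|$.

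In general, splitting $u$ into real and imaginary parts gives $\sum_{i\ne j}|\operatorname{Re}u_i^*B_{ij}u_j|\le\kappa_1\|u\|^2$. Multiply the blocks $u_i$ by independent uniform phases and average. The left side becomes $\frac2\pi\sum_{i\ne j}|u_i^*B_{ij}u_j|$, which proves the claim.

**(Step 2) The mean dynamics.** Let $m=5\kappa_2$ and $\lambda=\kappa/2+m$. Assume all $\lambda_{ji}\ge\lambda$. The numbers $\zeta_{ji}=(s+\lambda)/(s+\lambda_{ji})$ satisfy $\operatorname{Re}(1/\zeta_{ji})\ge1$, that is, $|\frac12-\zeta_{ji}|\le\frac12$. Moreover,

$$(s+\lambda)\Gamma(s)=(s+\lambda)I+\frac{\lambda Q}s+\frac{Q+D}2+\big[(\tfrac12-\zeta_{ji})B_{ij}\big]_{i,j}.$$

For a complex unit vector $u$, put $f=(s+\lambda)u^*\Gamma u$. Step 1 gives $|f|\ge\operatorname{Re}f\ge\lambda-\kappa/2=m$. From (13) we also get $\operatorname{Re}u^*\Gamma u\ge1-\kappa/|s+\lambda|$, so $|f|\ge|s+\lambda|-\kappa$.

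Averaging these two bounds with weights $\kappa$ and $m$ gives $|f|\ge m|s+\lambda|/(m+\kappa)$. Thus

$$\|\Gamma(s)^{-1}\|\le(m+\kappa)/m\le2\lambda/m,\tag{14}$$

and $A$ is Hurwitz.

**(Step 3) The second moment.** By (5) and (13),

$$T_{(j,i),(k,l)}=-\frac{\mathbb 1_{(j,i)=(k,l)}I}{s+\lambda_{ji}}-\frac{(\Gamma^{-1})_{jl}B_{lk}}{(s+\lambda_{ji})(s+\lambda_{kl})}.$$

Suppose $0\preceq U\preceq\mathcal G_0U$. Define

$$Y_l=\sum_kB_{lk}U_{kl}B_{kl},\qquad X=\frac1{2\pi}\,\mathcal P\int_{\mathbb R}\frac{\Gamma(\mathrm i\omega)^{-1}Y\,\Gamma(\mathrm i\omega)^{-*}}{\lambda(\lambda^2+\omega^2)}\,d\omega.$$

By (14), $\|X\|_{\rm F}\le2\|Y\|_{\rm F}/m^2$. For $Z\succeq0$, Young's inequality gives

$$(T_1+T_2)Z(T_1+T_2)^*\preceq\sqrt2\,T_1ZT_1^*+(2+\sqrt2)\,T_2ZT_2^*.$$

Combining it with $\lambda_{kl}/|s+\lambda_{kl}|^2\le1/\lambda$ and $|s+\lambda_{ji}|\ge|s+\lambda|$, we obtain

$$U_{ji}\preceq U_{ji}/\sqrt2+(2+\sqrt2)X_j,\qquad\text{so}\qquad U_{ji}\preceq(2+\sqrt2)^2X_j.$$

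Hence $0\preceq Y\preceq(2+\sqrt2)^2\Phi_BX$, and $\|Y\|_{\rm F}\le\frac{2(2+\sqrt2)^2}{25}\|Y\|_{\rm F}$. The factor is below one, so $Y$, $X$ and $U$ all vanish. Thus $\rho(\mathcal G_0)<1$, and Lemma 1 proves the upper bound.

**(Step 4) The lower bound.** Now let $\lambda>0$ satisfy $(\sqrt\lambda+\sqrt\delta)^2<\kappa_1/2$, and put $s=\sqrt{\lambda\delta}$. Let the unit vector $u$ attain $\kappa_1$. Set $v_i=\pm u_i$ with independent uniform signs. Then $\mathbb E\,v^\top Bv=0$ and $\mathbb E\,v^\top Qv\le\delta$. So the quantity

$$\psi(v)=s+\lambda+(1+\lambda/s)\,v^\top Qv-\tfrac12(\kappa_1+v^\top Bv)$$

has mean at most $(\sqrt\lambda+\sqrt\delta)^2-\kappa_1/2<0$. Fix signs with $\psi(v)<0$.

Assign the rate $\lambda$ to channels with $v_i^\top B_{ij}v_j>0$, and a rate $\Lambda\ge\lambda$ to all others. The assignment is symmetric, so $\Gamma$ is real symmetric on the positive axis. Since

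$$\sum_{i\ne j}(v_i^\top B_{ij}v_j)_+=\tfrac12(\kappa_1+v^\top Bv),$$

we have $(s+\lambda)v^\top\Gamma(s)v\to\psi(v)$ as $\Lambda\to\infty$.

For a large finite $\Lambda$, the matrix $\Gamma(s)$ therefore has a negative eigenvalue. Because $\Gamma(s')\to I$ as $s'\to\infty$, it is singular at some $s'>s$. So $A$ has a positive eigenvalue although all rates are at least $\lambda$. This gives $\lambda_{\rm s}\ge\lambda$. The last assertion of the theorem follows from the two bounds and (1). ∎

### Proof of Theorem 3

We add weighted staleness errors to the cost, a device familiar from asynchronous optimisation [10].

**(Step 1) The generator.** For weights $\theta_{ji}\in(0,1]$, let

$$V=x^\top Qx+\sum_{\mathcal E}\theta_{ji}b_{ij}\|e_{ji}\|^2,\qquad h_i=\sum_jB_{ij}e_{ji},\qquad g_j=\sum_i\theta_{ji}b_{ij}e_{ji}.$$

The function $V$ is a positive definite quadratic form in $w$. Since $\dot x=h-Qx$, the generator $\mathcal L$ of (2) satisfies

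$$\mathcal LV=2(Qx+g)^\top(h-Qx)+\sum_{\mathcal E}\theta_{ji}b_{ij}\Big((2a_{ji}-\lambda_{ji})\|e_{ji}\|^2-2a_{ji}e_{ji}^\top(x_j+y_j^*)\Big).$$

For $\varepsilon\in(0,1]$, the inequalities of Young and Cauchy–Schwarz give

$$2(Qx+g)^\top(h-Qx)\le-(2-\varepsilon)\|Qx\|^2+(2/\varepsilon-1)(\|h\|^2+\|g\|^2),$$

$$\|h\|^2+\|g\|^2\le\sum_{\mathcal E}b_{ij}(b_i+b_j)\|e_{ji}\|^2.$$

Under the assumptions of (a), the choice $\varepsilon=\theta_{ji}=1$ makes $\mathcal LV$ negative definite. This proves (a).

**(Step 2) The agent states.** For (b), choose $\theta_{ji}$ so that $\theta_{ji}\lambda_{ji}=8\mu+4(b_i+b_j)/\varepsilon$. Then $\theta_{ji}\le1/K$, and hence $\theta_{ji}\bar a\le\mu$ and $\theta_{ji}(2\bar a+\beta)\le2\mu$. Young's inequality gives

$$2\theta_{ji}\bar a\|e_{ji}\|(\|x_j\|+\|y_j^*\|)\le\frac{2b_j}\varepsilon\|e_{ji}\|^2+\frac\varepsilon{b_j}\Big(\mu^2\|x_j\|^2+\frac{\bar a^2}{K^2}\|y_j^*\|^2\Big).$$

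The total coefficient of $b_{ij}\|e_{ji}\|^2$ in the bound for $\mathcal LV$ is then at most $2\theta_{ji}\bar a-8\mu\le-\theta_{ji}\beta$.

Put $\gamma_0=(\bar a\|y^*\|/(K\mu))^2$. Using $\mu^2\|x\|^2\le\mu x^\top Qx\le\|Qx\|^2$ and $(2-2\varepsilon)\mu=\beta$, we obtain

$$\mathcal LV\le-\beta V+\varepsilon\mu^2\gamma_0.$$

Since $\varepsilon\le1/2$ and $\beta\ge\mu$, it follows that, for some constant $c$,

$$\mathbb E\|x(t)\|^2\le c\|w(t_0)\|^2e^{-\beta(t-t_0)}+\gamma_0/2.$$

**(Step 3) The copies.** Since $\lambda_{ji}\ge8K\mu\ge8(\mu+\bar a)$,

$$\begin{aligned}\mathcal L\|z_{ji}\|^2&=2a_{ji}z_{ji}^\top(z_{ji}+y_j^*)+\lambda_{ji}(\|x_j\|^2-\|z_{ji}\|^2)\\&\le\lambda_{ji}\Big(-\tfrac12\|z_{ji}\|^2+\|x\|^2+\tfrac1{16}\gamma_0\Big).\end{aligned}$$

As $\lambda_{ji}/2>\beta$, Grönwall's inequality gives each copy the exponent $\beta$ and the ultimate bound $9\gamma_0/8$. The bounds sum to $(\frac12+\frac98|\mathcal E|)\gamma_0\le2|\mathcal E|\gamma_0$. This proves (b).

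**(Step 4) Necessity.** In (c), the mean satisfies

$$\tfrac d{dt}\mathbb Ez_{ji}=(\bar a-\lambda_{ji})\mathbb Ez_{ji}+\lambda_{ji}\mathbb Ex_j+\bar ay_j^*.$$

Since $\mathbb Ez_{ji}$ is bounded, the time average of the left side tends to zero. Also $\limsup_t\|\mathbb Ew(t)\|\le\sqrt\gamma$. Hence $\bar a\|y_j^*\|\le(\bar a+2\lambda_{ji})\sqrt\gamma$, which is (c).

In (d), scaling the initial state shows that the homogeneous mean dynamics decay with exponent at least $\beta/2$. On the subspace $x_1=x_2$, $z_{12}=z_{21}$, their matrix is

$$\begin{pmatrix}-\mu-b&b\\ \lambda&\bar a-\lambda\end{pmatrix}.$$

After adding $\beta I/2$, the determinant must be nonnegative. Since $\mu-\beta/2=\varepsilon\mu$, this yields

$$\lambda\ge\Big(\bar a+\frac\beta2\Big)\Big(1+\frac b{\varepsilon\mu}\Big)\ge\frac12\Big(1+\frac{\bar a}\mu\Big)\Big(\mu+\frac b\varepsilon\Big).$$

The bound (3) with $K=1+\bar a/\mu$ is sixteen times the last expression. ∎

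### Proof of (4)

Put $c=\lambda+\mu+1$ and $t=2c-1$. In Lemma 3 with $\alpha=0$, for $i\ne j$,

$$F_{ij}=\frac1c,\qquad R_{ii}=\frac{c(t+n-1)}{t(t+n)},\qquad R_{ij}=-\frac c{t(t+n)}.$$

The maps $\mathcal K$ and $\mathcal W$ are nonnegative $n\times n$ matrices. The row sums of $\mathcal K$ equal $R_{ii}$, because $\mathsf M[HH^*]=R$. The entries of $\mathcal W$ are $F_{ij}^2/(1-2F_{ij}R_{ij})$. Both matrices have constant row sums, so

$$\rho(\mathcal K\mathcal W)=\frac{2(n-1)(t+n-1)}{(t+1)(t^2+tn+2)}.$$

The denominator minus the numerator equals $(t+n)\big(t^2+t-2(n-2)\big)$. By Lemma 3, Part 3, stability is therefore equivalent to $t(t+1)>2(n-2)$, which is (4). ∎
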